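# Pay or Play with Two Classes of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *pay or play* game, each player either pays a fixed cost or plays, at a cost that grows with the set of players who play. Oren, Schapira and Tennenholtz showed that a semi-strong equilibrium always exists, and that a greedy algorithm finds a pure equilibrium when all players have the same cost function. We ask how far these results extend when the players form a few *classes*, each sharing one function for the cost of playing. One class is easy for any fixed costs. Our main result is that with two classes and two values of the fixed cost, finding an equilibrium requires $2^{n/2}/\mathrm{poly}(n)$ bits of randomized communication. This holds even for $\epsilon$-well-supported equilibria, for a small constant $\epsilon$ and costs in $[0,1]$. It cannot be extended to ordinary $\epsilon$-equilibria, which we find in randomized polynomial time whenever $\epsilon$ and the number of classes are fixed. We also show that with two cost functions, deciding whether a pure equilibrium exists takes $\Theta(2^n/\sqrt n)$ bits.

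## 1 Introduction

Pay or play games were introduced by Oren, Schapira and Tennenholtz [15] to model a choice between a safe action and a risky one, such as whether to vaccinate. Their main positive result is that every such game has a mixed equilibrium that is *semi-strong*, meaning that no coalition has a stable profitable deviation. The proof gives no way of finding one. For symmetric games, however, they find a pure equilibrium greedily, even though the common cost function may depend on the players' identities in an arbitrary monotone way. We study how much symmetry such an algorithm needs.

**Classes of Players.** A player's cost function has two parts: a *fixed cost* $h_i$ for paying, and a monotone *play function* $g_i$ of the set of players who play. A *class* is a group of players with the same play function. Its members face the same risk but may pay different prices to avoid it. The symmetric games of [15] have one class, while the games in their hardness proofs have a separate class for every player.

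**Our Contributions.** All costs lie in $[0,1]$, and all communication lower bounds hold for randomized protocols.

We start with pure equilibria. The greedy algorithm extends to one class with arbitrary fixed costs. With two classes and a common fixed cost, deciding whether a pure equilibrium exists takes $\Theta(2^n/\sqrt n)$ bits (Theorem 3.2). The construction in [15] gives $\Omega(2^{n/2}/\sqrt n)$ using $n$ classes.

Our main result concerns mixed equilibria, which always exist. For an absolute constant $\epsilon_0>0$, finding an $\epsilon_0$-well-supported equilibrium in games with two classes and two values of the fixed cost requires $2^{n/2}/\mathrm{poly}(n)$ bits (Theorem 4.4). The same bound therefore holds for finding a semi-strong equilibrium. With two classes and a common fixed cost, we prove PPAD-hardness at inverse-polynomial precision (Corollary 4.2).

Finally, we show that the main result needs the well-supported condition. With $k$ classes, an ordinary $\epsilon$-equilibrium can be found using $n^k\log n\cdot 2^{O(k\epsilon^{-2}\log(1/\epsilon))}$ queries or bits (Theorem 5.1). Exponential dependence on $1/\epsilon$ is unavoidable (Corollary 5.2). For two classes and $\epsilon=\epsilon_0$, one standard notion of approximation thus takes $O(n^2\log n)$ bits and the other takes exponentially many.

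**Related Work.** For unrestricted binary-action games, Hart and Mansour [11] proved exponential communication bounds for pure and for exact mixed equilibria. Babichenko [2] proved a $2^{\Omega(n)}$ query bound for well-supported equilibria, and Babichenko and Rubinstein [3] proved a $2^{\Omega(n)}$ communication bound for approximate equilibria. The last two constructions give each player an individually designed payoff function, with no monotonicity requirement. Chen, Cheng and Tang [4] reduced well-supported equilibria to ordinary approximate ones with a logarithmic blow-up in the number of players. Our separation shows that the two notions behave differently when there are few classes.

Our main proof starts from the end-of-line lower bound of Göös and Rubinstein [9]. It also borrows three ideas: embedding a path in a fixed-point problem [12], imitation games [14, 2], and having players announce local pieces of their private inputs [3]. The new ingredient is a way of carrying these out with only two monotone functions.

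Best-shot public goods games on directed networks are pay or play games, and their well-supported equilibria are PPAD-hard to find [16, 7]. Those instances have unboundedly many classes, and their short descriptions make them easy in the communication model. Anonymous games with few types and actions admit approximation schemes [6]. There, players of one type have the same effect on others, which we do not assume. Our algorithm instead uses the principle that few independent players can be pivotal, as in Al-Najjar and Smorodinsky [1].

## 2 Model and Preliminaries

The set $N$ of $n$ players is partitioned into $k$ classes. Class $t$ has a monotone nondecreasing play function $g_t:2^N\to[0,1]$. Player $i$ has a class $t(i)$ and a fixed cost $h_i\in[0,1]$. If $S$ is the set of players who play, then $i$ incurs $g_{t(i)}(S)$ if $i\in S$, and $h_i$ otherwise. We write $S+i$ for $S\cup\{i\}$.

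A *profile* $p\in[0,1]^N$ lists the probabilities of playing, and $A$ denotes the resulting random set of players who play. Let
$$\gamma_i=\mathbb E\,g_{t(i)}(A+i),\qquad \Delta_i=\gamma_i-h_i .$$

**Definition 2.1** *A profile is an $\epsilon$-equilibrium if every player's regret $\max\{p_i\Delta_i,\,-(1-p_i)\Delta_i\}$ is at most $\epsilon$. It is an $\epsilon$-well-supported equilibrium if, for every $i$, $p_i>0$ implies $\Delta_i\le\epsilon$ and $p_i<1$ implies $\Delta_i\ge-\epsilon$.*

A Nash equilibrium, and in particular a semi-strong one, satisfies both definitions for every $\epsilon\ge0$.

In the communication model, the classes and fixed costs are public, and each class has one party who knows its play function. For two classes, Alice knows $g_1$ and Bob knows $g_2$. Messages are broadcast. Protocols use public randomness and must succeed with probability at least $2/3$. In a search problem, each party need only output the strategies of its own class. Our lower bounds also apply when every player is a separate party, since Alice and Bob can simulate their classes. A *query* asks for one value $g_t(S)$.

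## 3 Pure Nash Equilibria

### 3.1 Existence for One Class

The greedy argument of [15, Claim 3.2] allows different fixed costs if the players are taken in the right order.

**Claim 3.1** *Every game with one class has a pure Nash equilibrium, and one can be found with $n$ queries.*

**Proof:** Start with $S=\emptyset$ and consider the players in nonincreasing order of $h_i$. Add $i$ if $g(S+i)\le h_i$. By monotonicity, rejected players still prefer to pay at the end. If $j$ is the last player added, then $g(S)\le h_j\le h_i$ for all $i\in S$. □

### 3.2 Communication Hardness for Two Classes

**Theorem 3.2** *For games with two classes and a common fixed cost, the deterministic and randomized communication complexities of deciding whether a pure Nash equilibrium exists are both $\Theta(2^n/\sqrt n)$.*

**Proof:** For the upper bound, Alice sends the families $\{S:g_1(S)<h\}$ and $\{S:g_1(S)\le h\}$, which determine her players' best responses. Both are closed under taking subsets. There are at most $3^{\binom{n}{\lfloor n/2\rfloor}}$ such families [10], so $O(2^n/\sqrt n)$ bits suffice.

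For the lower bound, let class 1 be $P\cup\{a_0,a_1,a_2\}$ with $|P|=n-6$, and let class 2 be $\{b_0,b_1,b_2\}$. Let $\mathcal T$ be the family of subsets of $P$ of size $\lfloor|P|/2\rfloor$. Alice and Bob hold $\mathcal X,\mathcal Y\subseteq\mathcal T$, respectively. Deciding whether these intersect requires $\Omega(|\mathcal T|)=\Omega(2^n/\sqrt n)$ bits [13]. Define two families:

- $\mathcal F_1$ contains $T\cup\{a_0,b_0\}$, $T\cup\{a_1,b_1\}$ and $T\cup\{a_0,b_2\}$ for all $T\in\mathcal T$, and $T\cup\{a_2,b_2\}$ for $T\in\mathcal X$.
- $\mathcal F_2$ contains $T\cup\{a_0,b_1\}$, $T\cup\{a_1,b_0\}$ and $T\cup\{a_2,b_0\}$ for all $T\in\mathcal T$, and $T\cup\{a_2,b_2\}$ for $T\in\mathcal Y$.

These families intersect exactly when $\mathcal X$ and $\mathcal Y$ do. Let $h=1/2$. Let $g_t(S)=0$ if $S$ is contained in a member of $\mathcal F_t$, and $g_t(S)=1$ otherwise. All members of both families have the same size, so every $S\in\mathcal F_1\cap\mathcal F_2$ is an equilibrium.

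Conversely, let $S$ be an equilibrium. If $S$ contains no $b_j$, then $S\subseteq T+a_i$ for some $T$ and $i$, and some $b_j$ can join at cost 0. Hence $S$ contains some $b_j$. It follows that $g_2(S)=0$ and that this $b_j$ is unique. Also $g_1(S)=0$, because either $S$ meets class 1 or $S=\{b_j\}$. No player of class 1 can join at cost 0, so $S\in\mathcal F_1$. Its size then forces $S\in\mathcal F_2$. □

## 4 Mixed Nash Equilibria

Reductions for mixed equilibria usually give each player an incentive of its own. Here, all players of a class who play with probability 1 have the same cost, so we cannot push one of them out without pushing on all the others. We get around this with a gadget that forces certain *control* players to play rarely. The rest of their class then hardly notices them, and their incentives can be set almost independently.

### 4.1 Computational Hardness

The next lemma lets two classes simulate a two-player game. The simulated players can also observe and steer two further groups of players, called *registers*.

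Let $U,V,R_1,R_2$ be disjoint finite sets with $U,V$ nonempty, and put $R=R_1\cup R_2$. Suppose we are given the following monotone functions, each depending only on $S\cap R$:

- Costs $C^1_{uv}(S),C^2_{uv}(S)\in[0,1]$ for $u\in U$ and $v\in V$.
- For each $v\in V$, a function $\varphi_v(S)\in\{0,1\}$ that vanishes when $S\cap R_1=\emptyset$.
- For each $u\in U$, a function $\varphi_u(S)\in\{0,1\}$ that vanishes when $S\cap R_2=\emptyset$.

**Lemma 4.1** *For every $\alpha\in(0,1)$ there is a two-class game on $U\cup V\cup R$ and two further players, and an $\epsilon=1/\mathrm{poly}(|U|,|V|,1/\alpha)$, with the following properties. Class $t$ contains $R_t$, and $g_t$ depends only on $C^t$ and the functions $\varphi$. The players in $R$ share one fixed cost, and the others share another. In every $\epsilon$-well-supported equilibrium $p$, the restrictions of $p$ to $U$ and $V$ are nonzero, and their normalizations $\mu,\nu$ satisfy:*

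1. *In the two-player game with cost matrices $(\mathbb E\,C^1_{uv}(A))$ and $(\mathbb E\,C^2_{uv}(A))$, every action in the support of $\mu$ or $\nu$ is within $\alpha$ of a best response to the other distribution.*
2. *Put $\rho_i=\sum_v\nu_v\,\mathbb E\,\varphi_v(A+i)$ for $i\in R_1$, and $\rho_i=\sum_u\mu_u\,\mathbb E\,\varphi_u(A+i)$ for $i\in R_2$. If $\rho_i\ge1/2$ then $p_i=0$. If $\rho_i\le1/20$ then $p_i=1$.*

**Proof:** Set
$$\theta=\frac1{100},\qquad K=\frac{2000}{\alpha},\qquad \kappa=\frac{\theta}{|U||V|},\qquad \epsilon=\frac{\alpha\kappa}{16K}.$$
The costs defined below are at most $K(5+|U|+|V|)$. At the end we divide all costs and $\epsilon$ by this number.

The control players form four groups: $Z_0=U$, $Z_1=V$, and singletons $Z_2,Z_3$. Group indices are taken modulo 4. Class 1 is $Z_0\cup Z_2\cup R_1$, and class 2 is $Z_1\cup Z_3\cup R_2$. Control players have fixed cost 1, and register players have fixed cost $\theta$. Let $S_\ell$ be the indicator of $S\cap Z_\ell\ne\emptyset$, and define
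$$g_1(S)=K(2S_0S_2+S_0S_3+S_2S_1)+\kappa\sum_{\substack{u\in S\cap U\\ v\in S\cap V}}C^1_{uv}(S)+16\theta K\sum_{v\in S\cap V}\varphi_v(S),$$
$$g_2(S)=K(2S_1S_3+S_1S_0+S_3S_2)+\kappa\sum_{\substack{u\in S\cap U\\ v\in S\cap V}}C^2_{uv}(S)+16\theta K\sum_{u\in S\cap U}\varphi_u(S).$$
Both functions are monotone. Fix an $\epsilon$-well-supported equilibrium, and let $q_\ell=\Pr[A\cap Z_\ell\neq\emptyset]$ and $\lambda_\ell=Kq_\ell$.

*Control players play rarely.* The second term of $g_t$ is always at most $\theta$. The third term does not depend on the control players of class $t$. It is almost surely zero unless some $i\in R_t$ has $p_i>0$, and in that case its expectation is at most $\gamma_i\le\theta+\epsilon$. Hence every $i\in Z_\ell$ has
$$\gamma_i=2\lambda_{\ell+2}+\lambda_{\ell-1}+\lambda_{\ell+2}\,q_{\ell+1}+e_i,\qquad 0\le e_i\le3\theta. \tag{1}$$

Suppose $\lambda_\ell>1+\epsilon$. By (1), nobody in $Z_{\ell+1}$ or $Z_{\ell+2}$ plays. The players of $Z_{\ell+3}$ then have $\gamma_i\le3\theta$, so they play with probability 1. This gives $\lambda_{\ell-1}=K$, so nobody in $Z_\ell$ plays, a contradiction.

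Thus $\lambda_\ell\le1+\epsilon$ for all $\ell$. In particular, every control player has $p_i<1$, and $\lambda_{\ell+2}q_{\ell+1}\le4/K\le\theta$. Put $\omega_\ell=2\lambda_{\ell+2}+\lambda_{\ell-1}$. By (1), $\omega_\ell\ge1-5\theta$ always, and $\omega_\ell\le1+\epsilon$ whenever $\lambda_\ell>0$.

Suppose $\lambda_\ell=0$. The lower bound on $\omega_{\ell+2}$ gives $\lambda_{\ell+1}\ge0.95$, and the lower bound on $\omega_{\ell+1}$ gives $\lambda_{\ell+3}>0$. But then $1+\epsilon\ge\omega_{\ell+3}\ge1.9$, a contradiction.

Therefore $|\omega_\ell-1|\le5\theta$ for all $\ell$. The quantity $m=\max_\ell|\lambda_\ell-1/3|$ then satisfies $2m\le5\theta+m$, so $q_\ell\in[1/(4K),1/(2K)]$. Let $X_\ell=\sum_{i\in Z_\ell}p_i$. Since $q_\ell\le X_\ell\le-\ln(1-q_\ell)\le2q_\ell$, we obtain
$$\frac1{4K}\le X_\ell\le\frac1K. \tag{2}$$

*Property 1.* Let $c_u=\sum_v\nu_v\,\mathbb E\,C^1_{uv}(A)$. By independence,
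$$\gamma_u=c+\kappa X_1(1-p_u)c_u,$$
where $c$ is the same for all $u\in U$. If $p_u>0$, then $\gamma_u\le\gamma_{u'}+2\epsilon$ for every $u'\in U$, because $p_{u'}<1$. By (2),
$$c_u\le c_{u'}+\frac1K+\frac{8K\epsilon}{\kappa}\le c_{u'}+\alpha.$$
The argument for $V$ is the same.

*Property 2.* Let $i\in R_1$. The first two terms of $g_1$ contribute at most $2/K\le\theta/10$ to $\gamma_i$. The third contributes $16\theta KX_1\rho_i\in[4\theta\rho_i,16\theta\rho_i]$. So $\rho_i\ge1/2$ gives $\gamma_i\ge2\theta>\theta+\epsilon$, and $\rho_i\le1/20$ gives $\gamma_i\le0.9\,\theta<\theta-\epsilon$. The argument for $R_2$ is the same. □

**Corollary 4.2** *For some $\epsilon=1/\mathrm{poly}(n)$, finding an $\epsilon$-well-supported equilibrium is PPAD-hard in games with two classes and a common fixed cost, where the play functions are given by circuits.*

**Proof:** Apply Lemma 4.1 with $R=\emptyset$. Finding an inverse-polynomially well-supported equilibrium of a two-player game with entries in $[0,1]$ is PPAD-hard [5]. □

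### 4.2 Communication Hardness

We reduce from the following end-of-line problem. A digraph $H$, a start vertex $w_0$, a finite alphabet $\Sigma$ and a function $\chi:\Sigma^2\to\{0,1\}$ are public. For each edge $e$, Alice holds $a_e\in\Sigma$ and Bob holds $b_e\in\Sigma$. The edge is *live* if $\chi(a_e,b_e)=1$. The start vertex is *regular* if it has no live in-edge and exactly one live out-edge. Any other vertex is *regular* if it has exactly one of each. The goal is to find a vertex that is not regular.

**Theorem 4.3** (Göös and Rubinstein [9, Lemmas 3 and 4], using [8]) *There are fixed $D$, $\Sigma$ and $\chi$ such that, for all large $L$, this problem requires $L/\mathrm{polylog}\,L$ bits of randomized communication on some $H$ with at most $L$ vertices and with in- and out-degrees at most $D$.*

We can now prove our main result.

**Theorem 4.4** *There is a constant $\epsilon_0>0$ such that finding an $\epsilon_0$-well-supported equilibrium in games with two classes and two values of the fixed cost requires $2^{n/2}/\mathrm{poly}(n)$ bits of randomized communication.*

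**Proof:** We apply Lemma 4.1 with $U$, $V$ and $\alpha$ independent of $n$. Register $R_1$ will store a vertex and $R_2$ an edge. The simulated game maintains a point in a rectangle, which we call the *clock*. A trip of the clock around a fixed track rewrites each register from the other and advances one step along a line of live edges. We arrange that the clock can rest only at a vertex that is not regular.

**Registers.** Let $|R_1|=|R_2|=2r$, and take $H$ from Theorem 4.3 with $L=\lfloor\binom{2r}{r}/D\rfloor$. Assign distinct $r$-subsets $[w]\subseteq R_1$ to the vertices and distinct $r$-subsets $[e]\subseteq R_2$ to the edges. The vertices are the *objects* of $R_1$, and the edges are the objects of $R_2$. Register $R_t$ *shows* $o$ in $S$ if $S\cap R_t=[o]$. Under a profile, it *holds* $o$ if it shows $o$ with probability 1, and *nearly holds* $o$ if it does so with probability at least $0.95$.

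At each vertex, give the in-edges distinct *port* numbers in $\{1,\dots,D\}$ and the out-edges distinct port numbers in $\{D+1,\dots,2D\}$. The functions $\varphi$ that steer $R_t$ are chosen from the following *modes*:

- *Keep:* $\varphi(S)=1$ iff $|S\cap R_t|>r$.
- *Reset* (only for $R_1$): $\varphi(S)=1$ iff $S\cap R_1\not\subseteq[w_0]$.
- *Load $f$:* $\varphi(S)=1$ iff some $o'$ in the domain of $f$ has $[o']\subseteq S$ and $S\cap R_t\not\subseteq[f(o')]$.

For $R_1$, the map $f$ is $\mathrm{tail}$ or $\mathrm{head}$. For $R_2$, it is the partial map $\mathrm{port}_j$ sending a vertex to its edge at port $j$. Every mode is monotone and vanishes when $S\cap R_t=\emptyset$.

**Probes.** A party's *view* of a vertex records whether it is $w_0$, which ports it has, and that party's symbols at those ports. A party's view of an edge is its symbol on that edge. A *probe* is the indicator of one of the following events:

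- $R_t$ shows some object, for $t=1,2$.
- $R_t$ shows an object of which a given party has a given view, for each $t$, party and possible view.
- $R_2$ shows an edge and $R_1$ shows its tail.
- $R_2$ shows an edge and $R_1$ shows its head.

There are constantly many probes. Those involving Bob's views belong to Bob, and all others belong to Alice. Each probe $\pi$ depends only on $S\cap Q_\pi$ for some $Q_\pi\in\{R_1,R_2,R\}$, and it vanishes unless $|S\cap Q_\pi|=|Q_\pi|/2$.

**Actions.** Let $U$ and $V$ be copies of the grid $\{0,1/M,\dots,1\}^d$, which has two clock coordinates and one coordinate for each probe. Choose the constants $M$ and $\alpha$ so that
$$\frac{d}{4M^2}+3d\alpha\le10^{-6}. \tag{3}$$
For a grid point $z$ with clock coordinates $z_1,z_2$, write $s=8z_1$ and $y=4z_2$. Call $z$ *upper* if $y>2$, and *lower* otherwise.

The point $z$ *reads* $R_t$ if its coordinate for "$R_t$ shows some object" is at least $0.99$. For the registers it reads, we round the other relevant probe coordinates to bits and treat them as the values of the probes. In this way:

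- A point that reads $R_1$ *says* whether the vertex shown is $w_0$, which of its ports are live, and whether it is regular.
- A point that reads $R_2$ says whether the edge shown is live.
- A point that reads both says whether the vertex is the tail of the edge and whether it is the head.

If the bits for a register do not describe one consistent pair of views, the point says nothing about that register. What a point says is a public function of the point.

Each point has a mode for each register:

- For $R_1$, the mode is reset if $s<1$ and keep if $1\le s<5$. If $s\ge5$, it is load $\mathrm{tail}$ for upper points and load $\mathrm{head}$ for lower points.
- For $R_2$, the mode is load $\mathrm{port}_j$ if $s<5$ and the point says that $j$ is the unique live out-port (for upper points) or the unique live in-port (for lower points). Otherwise it is keep.

Let $\varphi_v$ be the mode of $v$ for $R_1$, and $\varphi_u$ the mode of $u$ for $R_2$.

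Call $z$ *inside* if $(s,y)\in[3,7]\times[1,3]$, or if $(s,y)\in[0,3]^2$ and $z$ says that the vertex is $w_0$. Call $z$ *valid* if $y\ge1/2$ and the following conditions hold:

- **(V1)** If $s<6$, then $z$ says that the vertex is regular. Moreover, in this case $z$ is upper if it says that the vertex is $w_0$, and has $s\ge2$ otherwise.
- **(V2)** If $s>4$, then $z$ says that the edge is live.
- **(V3)** If $4<s<6$, then $z$ says that the vertex is the tail of the edge if $z$ is upper, and the head if $z$ is lower.

**Costs.** Define two target vectors in $[0,1]^d$.

- $T^1(v,S)$ equals $\pi(S)$ in the coordinate of each probe $\pi$ of Alice, and agrees with $v$ elsewhere.
- $T^2(u,S)$ equals $\pi(S)$ in the coordinate of each probe $\pi$ of Bob, and agrees with $u$ on Alice's probes. Its first clock coordinate is the indicator that $u$ is valid. Its second is the indicator that $u$ is inside.

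Let $\beta_\pi(S)$ be $0$, $1$ or $2$ according as $|S\cap Q_\pi|$ is less than, equal to or greater than $|Q_\pi|/2$. Put $\beta=\sum_\pi\beta_\pi$, and define
$$C^1_{uv}(S)=\frac{\|u-T^1(v,S)\|_2^2+\beta(S)}{3d},\qquad C^2_{uv}(S)=\frac{\|v-T^2(u,S)\|_2^2+\beta(S)}{3d}.$$
These costs lie in $[0,1]$. They are monotone: if enlarging $S$ changes $\pi(S)$, then $\beta_\pi$ rises by at least 1, while the corresponding square changes by at most 1. Alice knows $C^1$, Bob knows $C^2$, and the modes are public.

Lemma 4.1 now gives a game and a constant $\epsilon_0$. Fix an $\epsilon_0$-well-supported equilibrium of this game. Call a grid point *active* if it is in the support of $\mu$ or $\nu$. Define
$$s^*=8\Pr_{u\sim\mu}[u\text{ is valid}],\qquad y^*=4\Pr_{u\sim\mu}[u\text{ is inside}].$$

**Claim 4.5** *Every active point has $|s-s^*|\le0.02$ and $|y-y^*|\le0.02$. If an active point reads a register, then that register nearly holds an object, and everything the point says is true of the nearly held objects. If a register holds an object, then every active point reads it and obtains both views correctly.*

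**Proof:** Let $\bar T^1$ and $\bar T^2$ be the expected targets. Up to an additive constant, the expected cost of $u$ is $\|u-\bar T^1\|_2^2/(3d)$. By Property 1 and (3), every $u$ in the support of $\mu$ is within $0.001$ of $\bar T^1$. The same holds for $\nu$ and $\bar T^2$.

In each coordinate, one of the two expected targets is an average of the other side's supported points. So $\bar T^1$ and $\bar T^2$ differ by at most $0.001$ in each coordinate, and every active point is coordinatewise within $0.002$ of both. This proves the first assertion. It also shows that the coordinate of each probe $\pi$ is within $0.002$ of $\mathbb E\,\pi(A)$, which gives the last assertion.

Now suppose an active point reads $R_t$. Then $R_t$ shows some object with probability at least $0.98$. All the sets $[o]$ have size $r$, so
$$\prod_{i\in R_t}\max\{p_i,1-p_i\}\ \ge\ \prod_{i\in R_t}|1-2p_i|\ =\ \bigl|\mathbb E\,(-1)^{|A\cap R_t|}\bigr|\ \ge\ 0.96 .$$
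Thus one value of $A\cap R_t$ has probability at least $0.96$, and it must be of the form $[o]$. Each probe concerning only registers that the point reads has expectation within $0.08$ of its value on the nearly held objects. Rounding recovers that value. □

Say that a mode for $R_t$ *selects* $o$ in each of the following cases:

- It is reset, and $o=w_0$.
- It is keep, and $R_t$ nearly holds $o$.
- It is load $f$, and the other register nearly holds some $o'$ with $f(o')=o$.

**Claim 4.6** *If the modes for $R_t$ of all active points select $o$, then $R_t$ holds $o$.*

**Proof:** Let $i\in R_t\setminus[o]$. Each of these modes has $\varphi(A+i)=1$ with probability at least $0.95$, so $p_i=0$ by Property 2. Next let $i\in[o]$. We now know that $(A+i)\cap R_t\subseteq[o]$ almost surely. So keep and reset give $\varphi(A+i)=0$, and load gives $0$ whenever the other register shows $o'$. Hence $\rho_i\le1/20$ and $p_i=1$. □

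**Claim 4.7** *Register $R_1$ holds a vertex that is not regular.*

**Proof:** Suppose not, so that any vertex held by $R_1$ is regular. By Claim 4.5, any two active points differ by at most $0.04$ in each of $s$ and $y$.

We first show that some active point is valid. Otherwise $s^*=0$, all active modes for $R_1$ are reset, and $R_1$ holds the regular vertex $w_0$. Any upper active point would then be valid, so all active points are lower. Hence they are all inside and $y^*=4$, which contradicts their being lower.

Fix a valid active point $z$. It has $y\ge1/2$, so $y^*>0$ and some active point is inside. This gives $s^*\le7.02<8$ and $y^*\le3.02<4$. Consequently, some active point is not valid, and some active point is not inside.

For $3<s<7$, a point is inside exactly when $1\le y\le3$. As active points of both kinds exist, we have:

$(*)$ If all active points have $3<s<7$, then they all have $y\ge1/2$, and they are either all upper or all lower.

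We reach a contradiction by showing that every active point is valid.

*Case 1: $s^*<4.5$.* By (V1) for $z$, register $R_1$ nearly holds a regular vertex $w$. Every active mode for $R_1$ is keep or reset. If one is reset, then $z$ has $s<2$, so $w=w_0$. All these modes therefore select $w$, and $R_1$ holds $w$.

If $w\ne w_0$, the inside active point lies in $[3,7]\times[1,3]$, so all active points have $s\ge2$ and $y\ge1/2$. If $w=w_0$, then $z$ is upper, so all active points have $y>1.9$. The one that is not inside must then have $y>3$, so all are upper. Either way, all active points satisfy $y\ge1/2$ and (V1).

If no active point has $s>4$, we are done. Otherwise $(*)$ applies. If the active points are upper, let $e$ be the live out-edge of $w$. If they are lower, then $w\ne w_0$, and we let $e$ be its live in-edge. All active modes for $R_2$ select $e$, so $R_2$ holds $e$. Thus all active points satisfy (V2) and (V3).

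*Case 2: $4.5\le s^*\le5.5$.* All active points have $4<s<6$, and $(*)$ applies. Since $z$ is valid, the registers nearly hold a regular vertex $w$ and a live edge $e$. If the points are upper, $e$ is the unique live out-edge of $w$. If they are lower, it is the unique live in-edge, and $w\neq w_0$. Whether it is keep or load, every active mode for $R_1$ selects $w$, and every active mode for $R_2$ selects $e$. So the registers hold $w$ and $e$, and all active points are valid.

*Case 3: $s^*>5.5$.* By (V2) for $z$, register $R_2$ nearly holds a live edge $e$. All active modes for $R_2$ are keep, so $R_2$ holds $e$ and all active points satisfy (V2). The inside active point has $y\ge1$, so they all have $y\ge1/2$.

If no active point has $s<6$, we are done. Otherwise $(*)$ applies, and all active modes for $R_1$ select the same vertex $w$. It is the tail of $e$ if the points are upper and the head if they are lower. So $R_1$ holds $w$, which is regular by assumption. If $w=w_0$, it has no live in-edge, so the points are upper. Thus all active points satisfy (V1) and (V3). □

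Alice can therefore read a solution of the end-of-line problem from the strategies of $R_1$, and announce it with $O(n)$ bits. The game has $4r+O(1)$ players, and we obtain other values of $n$ by adding up to three players who affect no play function. Since $L=\Omega(2^{n/2}/\sqrt n)$, Theorem 4.3 gives the bound. □

The play functions in this proof take values in a fixed finite set, so a query can be answered with $O(1)$ bits. The same lower bound therefore holds for queries.

## 5 Approximate Equilibria

In an ordinary $\epsilon$-equilibrium, a player may put small probability on a bad action. If all players do this, then only a few can have a cost of playing that differs much from the expected value of their class's play function. This leads to an algorithm.

**Theorem 5.1** *Let $n\ge2$ and $0<\epsilon\le1/2$. In a game with $k$ classes and arbitrary fixed costs, an $\epsilon$-equilibrium can be found with probability at least $2/3$ using $n^k\log n\cdot2^{O(k\epsilon^{-2}\log(1/\epsilon))}$ queries, or as many bits of communication. For fixed $k$ and $\epsilon$, the query algorithm runs in polynomial time.*

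**Proof:** Put $\eta=\epsilon/5$ and $G_t=\mathbb E\,g_t(A)$. Define
$$F(x)=\begin{cases}\dfrac{\eta}{2\eta+x}&x\ge0,\\[2mm] 1-\dfrac{\eta}{2\eta-x}&x\le0,\end{cases}\qquad \psi(x)=\min\Bigl\{x-\eta,\ \frac{x-\eta}{2}\Bigr\}.$$
The function $F$ is decreasing and $1/(4\eta)$-Lipschitz, and it maps $[-1,1]$ into $[\eta/2,1-\eta/2]$. Let
$$\sigma_i=\max\{G_{t(i)}-h_i,\ \psi(\Delta_i)\}.$$
Monotonicity gives $G_{t(i)}\le\gamma_i$, so $-1\le\sigma_i\le\Delta_i\le1$. Each $\sigma_i$ is continuous in $p$. By Brouwer's theorem, there is a profile with $p_i=F(\sigma_i)$ for all $i$.

*This profile is a $2\eta$-equilibrium.* If $\Delta_i\le0$, the regret of $i$ is $\eta|\Delta_i|/(2\eta+|\sigma_i|)\le\eta$. If $0<\Delta_i\le\eta$, it is at most $\eta$. If $\Delta_i>\eta$, then $\sigma_i\ge(\Delta_i-\eta)/2$, so the regret is $\eta\Delta_i/(2\eta+\sigma_i)\le2\eta$.

*Few players are pivotal.* Call $i$ *pivotal* if $\sigma_i>G_{t(i)}-h_i$. For $i$ in class $t$, put
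$$I_i=\mathbb E\,[g_t(A+i)-g_t(A\setminus\{i\})],\qquad \delta_i=\gamma_i-G_t=(1-p_i)I_i.$$
The variables $(\mathbf 1[i\in A]-p_i)/\sqrt{p_i(1-p_i)}$ are orthonormal with mean zero. Bessel's inequality, with sums over class $t$, gives
$$\sum_i p_i\delta_i^2\le\sum_i p_i(1-p_i)I_i^2\le\operatorname{Var}g_t(A)\le\frac14 .$$
A pivotal player has $\sigma_i=\psi(\Delta_i)$ and $\delta_i>\Delta_i-\psi(\Delta_i)\ge\max\{\eta,\sigma_i\}$. Therefore $p_i\ge F(\delta_i)\ge\eta/(3\delta_i)$, and so $p_i\delta_i^2\ge\eta^2/3$. In total, at most $J=\lceil k/\eta^2\rceil$ players are pivotal.

*A small family of candidates.* A *base* is a profile $b$ with $b_i=F(\hat G_{t(i)}-h_i)$, where each $\hat G_t\in[0,1]$ is a multiple of $\eta^2/n$. There are at most $(n/\eta^2+1)^k$ bases. A *candidate* is obtained from a base by replacing at most $J$ coordinates with multiples of $\eta/n$ in $[0,1]$. There are $(n/\eta)^{O(J)}$ candidates.

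Rounding down the values $G_t$ and the pivotal probabilities turns our fixed point into a candidate at $\ell_1$-distance at most $\eta$. Regrets change by at most this distance, so some candidate is a $3\eta$-equilibrium.

*Testing all candidates.* Let $p$ be a candidate with base $b$, and let $p^i$ be $p$ with coordinate $i$ set to 1. Then
$$\gamma_i(p)=\mathbb E_{S\sim b}\Bigl[g_{t(i)}(S)\,\frac{\Pr_{p^i}[A=S]}{\Pr_b[A=S]}\Bigr].$$
The profiles $p^i$ and $b$ differ in at most $J+1$ coordinates, so the ratio is at most $B=(2/\eta)^{J+1}$. Draw $O(B^2\eta^{-2}J\log(n/\eta))$ sets from each base, and obtain all $k$ play functions on these sets to within $\eta/(2B)$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ we can estimate every $\gamma_i(p)$, for every candidate, to within $\eta$.

Output the first candidate whose estimated regrets are all at most $4\eta$. When the estimates are accurate, such a candidate exists and is a $5\eta$-equilibrium. Multiplying the number of bases by the number of values obtained for each gives the query bound. Each value can be communicated with $O(J\log(1/\eta))$ bits, and enumerating the candidates takes polynomial time for fixed $k$ and $\epsilon$. □

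The dependence on $1/\epsilon$ cannot be made polynomial.

**Corollary 5.2** *For sufficiently large $n$ and $1/\epsilon$, finding an $\epsilon$-equilibrium in games with two classes and two values of the fixed cost requires $2^{\Omega(\min\{n,1/\epsilon\})}$ bits of randomized communication.*

**Proof:** Take the game of Theorem 4.4 on $m=\min\{n,\lfloor\epsilon_0^2/(4\epsilon)\rfloor\}$ players, and add $n-m$ players who affect no play function. Restrict an $\epsilon$-equilibrium to the original $m$ players, and move each player with $|\Delta_i|>\epsilon_0/2$ to its better action. Each probability changes by at most $2\epsilon/\epsilon_0<1/2$, and each $\Delta_i$ changes by at most $2m\epsilon/\epsilon_0\le\epsilon_0/2$. The result is therefore $\epsilon_0$-well-supported. By Claim 4.7, Alice solves the end-of-line problem by rounding the original strategies of $R_1$. □

## 6 Conclusions

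An equilibrium of a pay or play game can be found greedily when there is one play function. A second play function already makes exact equilibria, and well-supported equilibria at a small constant precision, exponentially hard to find. Ordinary $\epsilon$-equilibria remain tractable for any fixed $\epsilon$ and number of classes.

Three gaps remain. Theorem 4.4 uses two values of the fixed cost, and for mixed equilibria with a common fixed cost we have proved only PPAD-hardness at inverse-polynomial precision. We do not know whether the exponent $n/2$ in that theorem is optimal for two classes. Finally, our bounds leave the exponent of the dependence on $\epsilon$ in Section 5 between $1/\epsilon$ and $\epsilon^{-2}\log(1/\epsilon)$.
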